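\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\phi}{\varphi}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Smooth autoconjugate representers for\\ nonlinear monotone operators}
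\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A matrix with positive definite symmetric part has a quadratic autoconjugate
representer. For nonlinear operators, the proximal-average representer can
fail to be $C^2$ even when the operator is analytic. We determine how smooth
the best autoconjugate representer is.

A maximal monotone operator on $\RR^n$ has an autoconjugate representer of
Legendre type if and only if it is at most single-valued and strictly monotone.
For $k\geq1$, such a representer can be chosen $C^{k+1}$ (or $C^\infty$, or
analytic) on the interior of its domain if and only if the operator is $C^k$
(or $C^\infty$, or analytic) on an open domain and its derivative has positive
definite symmetric part. The extra derivative has a cost that does not arise
for gradients. For strongly monotone Lipschitz operators with Lipschitz
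derivative, the Hessian of the representer can be made Lipschitz with a
constant of order $\sqrt n$, and this order is optimal. On $\ell_2$ there is
such an operator for which no convex representer has a uniformly continuous
Hessian near the origin.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation*}
\text{$X$ is a real Hilbert space, identified with its dual.}
\end{equation*}
On $Z=X\times X$ we use the swap $J(x,x^*)=(x^*,x)$ and the quadratic form
$c(x,x^*)=\scal{x}{x^*}$.

\begin{definition}
Let $A\colon X\To X$ be maximal monotone. A \emph{convex representer} for $A$
is a lower semicontinuous convex function $F\colon Z\to\left]-\infty,+\infty\right]$
such that $F\geq c$, with equality exactly on $\gra A$. It is
\emph{autoconjugate} if $F^*=F\circ J$.
\end{definition}

\begin{fact}[Fitzpatrick, Burachik--Svaiter]\label{f:fitz}
{\rm(See \cite{Fitz,BS}.)}
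Let $A$ be maximal monotone, and set
\begin{equation}
F_A\colon z\mapsto\sup_{m\in\gra A}\scal{z}{Jm}-c(m),\qquad
P_A=F_A^*\circ J=(c+\iota_{\gra A})^{**}.
\end{equation}
Then $F_A\le P_A$, and the convex representers for $A$ are precisely the lower
semicontinuous convex functions between $F_A$ and $P_A$.
\end{fact}

Every maximal monotone operator has an autoconjugate representer
\cite{Penot,Sv}. Formulas are due to Penot and Z\u{a}linescu \cite{PZ}, under a
constraint qualification, and to Bauschke and Wang \cite{BW}, whose representer
$\mathcal B_A$ is the proximal average of $F_A$ and $P_A$. For two classes of
operators there is a simpler description.

\begin{example}[gradients]\label{ex:grad}
If $f$ is proper, lower semicontinuous, and convex, then $f\oplus f^*$ is an
autoconjugate representer for $\partial f$. Suppose that $f$ is
$\mu$-strongly convex and $C^2$ on $X$, with $\Gamma$-Lipschitz Hessian. Since
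$\nabla^2f^*=(\nabla^2f\circ\nabla f^*)^{-1}$, the Hessian of $f\oplus f^*$ is
Lipschitz with constant $\max\{1,\mu^{-3}\}\Gamma$, whatever the dimension of $X$.
\end{example}

\begin{fact}[Bauschke--Wang--Yao]\label{f:BWY}
{\rm(See \cite[Theorem~3.1]{BWY}.)}
Let $A\colon X\to X$ be continuous, linear, and monotone. Set
$A_+=\frac12(A+A^*)$ and $q(x)=\frac12\scal{x}{A_+x}$. Then the representers of
\cite{PZ} and \cite{BW} both equal
\begin{equation}
\mathcal C_A\colon(x,x^*)\mapsto\scal{x}{x^*}+q^*(x^*-Ax),
\end{equation}
which is a quadratic form if $A_+$ is invertible.
\end{fact}

In these two nondegenerate situations the representer has one derivative more
than the operator. This is not automatic. The family in
\cite[Theorem~4.2]{BWY} contains nonsmooth autoconjugate representers for the
identity on $\RR$. Moreover, for the analytic operator $\partial(-\ln)$ of
\cite[Section~5]{BWY}, the function $\mathcal B_A$ is not $C^2$ on the interior
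of its domain (Example~\ref{ex:ln}). We therefore ask: ``How smooth can an
autoconjugate representer for a given operator be?''

The first answer is qualitative, and concerns $X=\RR^n$. An autoconjugate
representer of Legendre type exists exactly when $A$ is at most single-valued
and strictly monotone (Theorem~\ref{t:legendre}). For $k\geq1$, one of class
$C^{k+1}$ exists exactly when $A$ is $C^k$ on an open domain and $(DA)_+$ is
positive definite; this includes the $C^\infty$ and analytic cases
(Theorem~\ref{t:smooth}). No uniformity or growth condition is needed.
Polynomial autoconjugate representers, however, occur only for affine operators
(Proposition~\ref{p:poly}).

The second answer is quantitative, and it separates general monotone operators
from gradients. If $A$ is strongly monotone and Lipschitz on $\RR^n$, with
Lipschitz derivative, then some autoconjugate representer has a Hessian with
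Lipschitz constant $O(\sqrt n)$ (Theorem~\ref{t:upper}). The order $\sqrt n$
cannot be improved, even if autoconjugacy is dropped, and on $\ell_2$ the
Hessian may be forced not to be uniformly continuous (Theorem~\ref{t:lower}).

The closest earlier result known to me is of first order: Armstrong and Mourrat
\cite{AM} constructed uniformly convex representers with Lipschitz gradient for
strongly monotone Lipschitz maps on $\RR^n$. Related extension theorems for
convex functions and hypersurfaces are in \cite{AzM,Ghomi}, and operators whose
representer admits no choice at all are studied in \cite{AD}. Several techniques
below are borrowed. The jets in Definition~\ref{d:pot} are those used by Azagra,
Le~Gruyer, and Mudarra \cite{ALM} to derive Kirszbraun's theorem from $C^{1,1}$
extension. Averaging countably many locally strict solutions is a device of weak
KAM theory \cite{FS}, and the patching of mollifications follows Greene and Wu
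\cite{GW}. The lower bound adapts the obstruction to second-order smoothing in
Hilbert space found by Nemirovskii and Semenov \cite{NS} and by Wells
\cite{Wells}; it is proved by Lindeberg's replacement method \cite{Lind}.

Section~\ref{s:aux} turns the question into an extension problem.
Sections~\ref{s:leg} and~\ref{s:smooth} contain the qualitative results.
The upper bound is proved in Section~\ref{s:upper}, and the lower bound and the
example on $\ell_2$ in Section~\ref{s:lower}.

We follow the notation of \cite{BC,Rock}. In particular,
$e_F(p)=\min_zF(z)+\frac12\|p-z\|^2$ is the Moreau envelope, and $\prox_Fp$ is the
minimizer. A map is \emph{strictly nonexpansive} if it strictly decreases all
nonzero distances. The class $C^\omega$ consists of the real-analytic maps, and
$k+1=k$ for $k\in\{\infty,\omega\}$. Bounds on the Hessian of a $C^{1,1}$
function on $\RR^d$ are understood almost everywhere. The Huber function
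$\theta_\delta(y)$ equals $\frac12\|y\|^2$ if $\|y\|\le\delta$, and
$\delta\|y\|-\frac12\delta^2$ otherwise.

\section{Auxiliary Results}\label{s:aux}

\begin{fact}[Minty, Moreau]\label{f:MM}
{\rm(See \cite{Minty,Moreau,BC}.)}
\begin{enumerate}
\item The map $A\mapsto\Id-2(\Id+A)^{-1}$ is a bijection from the maximal
monotone operators onto the nonexpansive maps of $X$.
\item The map $F\mapsto2e_F-\frac12\|\cdot\|^2$ is a bijection from the proper
lower semicontinuous convex functions onto the differentiable functions with
nonexpansive gradient. Moreover, $\nabla e_F=\Id-\prox_F$ and
$e_F+e_{F^*}=\frac12\|\cdot\|^2$.
\end{enumerate}
\end{fact}

From now on, $A$ is maximal monotone, $M=\gra A$, and $N=\Id-2(\Id+A)^{-1}$.
The point $m=(x,x^*)\in M$ has parameter $u=x+x^*$, and $Nu=x^*-x$. For
$m,m'\in M$ with parameters $u,u'$,
\begin{equation}\label{e:minty}
4c(m-m')=\|u-u'\|^2-\|Nu-Nu'\|^2,\qquad
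\|m-m'\|\le\|u-u'\|\le\sqrt2\,\|m-m'\|.
\end{equation}
Hence $N$ is strictly nonexpansive if and only if $A$ is at most single-valued
and strictly monotone. If $A\colon X\to X$ is $\mu$-strongly monotone and
$L$-Lipschitz, then $(\Lip N)^2\le1-4\mu/(1+L)^2$.

Set $S(u,v)=(u+v,u-v)$, so that $S/\sqrt2$ is a symmetric orthogonal map. For a
proper lower semicontinuous convex function $F$ on $Z$, define
\begin{equation}\label{e:hat}
\widehat F=e_F\circ S-\tfrac12\|\cdot\|^2,\qquad\text{so that}\qquad
\nabla\widehat F=\Id-S\circ\prox_F\circ S.
\end{equation}
By Fact~\ref{f:MM}, $F\mapsto\widehat F$ is again a bijection onto the functions
with nonexpansive gradient.

\begin{definition}\label{d:pot}
A \emph{potential} for $N$ is a differentiable function $\phi\colon Z\to\RR$
with nonexpansive gradient such that
\begin{equation}\label{e:trace}
\phi(u,0)=0\quad\text{and}\quad\nabla\phi(u,0)=(0,Nu)
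\end{equation}
for every $u\in X$. It is \emph{odd} if $\phi(u,-v)=-\phi(u,v)$. It is
\emph{strict at a point} if $\nabla\phi$ has a Lipschitz constant less than $1$
on some neighbourhood of that point.
\end{definition}

\begin{proposition}\label{p:dict}
The following hold.
\begin{enumerate}
\item $F$ is a convex representer for $A$ if and only if $\widehat F$ is a
potential for $N$. In this case $Jm\in\partial F(m)$ for every $m\in M$.
\item $F^*=F\circ J$ if and only if $\widehat F$ is odd.
\item If $\phi$ is a potential for $N$, then so is its \emph{odd part}
$\frac12\big(\phi(u,v)-\phi(u,-v)\big)$.
\item If $N$ is $\kappa$-Lipschitz, where $0<\kappa\le1$, then $N$ has a potential
with $\kappa$-Lipschitz gradient.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $m\in M$ have parameter $u$, so that $S(u,0)=m+Jm$. By \eqref{e:hat},
the second condition in \eqref{e:trace} says that $\prox_F(m+Jm)=m$, i.e., that
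$Jm\in\partial F(m)$. When it holds, $\widehat F(u,0)=F(m)-c(m)$. A convex
representer meets both conditions, because $m$ minimizes $F-c$ and
$\nabla c(m)=Jm$. Conversely, the two conditions give $F\ge F_A$ and $F=c$ on
$M$, so Fact~\ref{f:fitz} applies.

(ii): We have $\widehat{F^*}=-\widehat F$ and
$\widehat{F\circ J}(u,v)=\widehat F(u,-v)$.

(iii): The potentials form a convex set, and $-\phi(u,-v)$ is one of them.

(iv): By Fact~\ref{f:MM}, Fact~\ref{f:fitz}, and (i), the nonexpansive map
$N/\kappa$ has a potential. Multiply it by $\kappa$.
\end{proof}

Recall from \cite[Section~26]{Rock} that a proper lower semicontinuous convex
function $F$ on $\RR^d$ is of \emph{Legendre type} (essentially smooth and
essentially strictly convex) if and only if $\partial F$ is at most
single-valued and injective. In that case $\dom\partial F=\inte\dom F$.

\begin{proposition}\label{p:reg}
Let $F$ be proper, lower semicontinuous, and convex on $Z$, and let
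$k\in\{1,2,\dots,\infty,\omega\}$. In {\rm(ii)--(iv)}, let $X=\RR^n$.
\begin{enumerate}
\item If $F$ is finite and $C^{k+1}$ on an open set $W$, then $\prox_F$ is $C^k$
on the open set $\prox_F^{-1}(W)$, and there
\begin{equation}\label{e:dprox}
D\prox_F=(\Id+\nabla^2F\circ\prox_F)^{-1}.
\end{equation}
\item If $\nabla\widehat F$ is strictly nonexpansive, then $F$ is of Legendre type.
\item If $\widehat F$ is $C^{k+1}$ and $\|\nabla^2\widehat F\|<1$ everywhere, then
$F$ is of Legendre type and $C^{k+1}$ on $\inte\dom F$.
\item If $\widehat F$ is $C^2$ and $\|\nabla^2\widehat F\|\le\kappa<1$, then $F$ is
finite and $C^2$ on $Z$, the spectrum of $\nabla^2F$ lies in
$[\frac{1-\kappa}{1+\kappa},\frac{1+\kappa}{1-\kappa}]$, and
$\Lip\nabla^2F\le K\Lip\nabla^2\widehat F$, where $K$ depends only on $\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Apply the inverse function theorem to $\Id+\nabla F$.

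(ii): By \eqref{e:hat}, $\prox_F$ and $\Id-\prox_F$ are injective. They
parametrize $\gra\partial F$.

(iii): By (ii) and \eqref{e:hat}, $\prox_F$ is an injective $C^k$ map with
positive definite derivative. It is thus a $C^k$ diffeomorphism onto
$\dom\partial F$, and $\nabla F=\prox_F^{-1}-\Id$.

(iv): The spectrum of $D\prox_F$ lies in
$[\frac{1-\kappa}2,\frac{1+\kappa}2]$. So $\prox_F$ is onto and its inverse is
$\frac2{1-\kappa}$-Lipschitz. Now solve \eqref{e:dprox} for $\nabla^2F$.
\end{proof}

\begin{example}\label{ex:ln}
Let $A=\partial(-\ln)$ on $\RR$, and set $\Omega=\{(x,x^*)\mid x>0,\ xx^*\le-1\}$.
By \cite[Section~5]{BWY}, $P_A=\iota_\Omega-1$ and
$\dom\mathcal B_A=\frac12\Omega$. The proximal map of a proximal average is the
average of the proximal maps \cite{BGLW}. Since $J\Omega=-\Omega$, we get
$\prox_{\mathcal B_A}=\frac12(\Id+\Pi_\Omega-\Pi_{-\Omega})$, where $\Pi$ denotes
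projection. For $t>0$,
\begin{equation}
\prox_{\mathcal B_A}(t,-t)=\tfrac12\big(t+\max\{t,1\}+1\big)(1,-1),
\end{equation}
which is not differentiable at $t=1$. By Proposition~\ref{p:reg}(i),
$\mathcal B_A$ is not $C^2$ near the interior point $(\frac32,-\frac32)$ of its
domain.
\end{example}

\section{Representers of Legendre Type}\label{s:leg}

In this section and the next two, $X=\RR^n$. Write
\begin{equation}
\ell_m(y)=\scal{y}{Jm}-c(m)=c(y)-c(y-m),
\end{equation}
so that $F_A=\sup_{m\in M}\ell_m$.

\begin{proposition}\label{p:growth}
Suppose that $N$ is strictly nonexpansive, and let $r>0$.
\begin{enumerate}
\item For every bounded $B\subseteq M$ there is $\delta>0$ such that
$c(m-m')\ge\delta\|m-m'\|$ whenever $m\in M$, $m'\in B$, and $\|m-m'\|\ge r$.
\item Let $m_0\in M$. For $y$ near $m_0$, we have
$F_A(y)=\sup\{\ell_m(y)\mid m\in M,\ \|m-m_0\|\le r\}$. In particular,
$M\subseteq\inte\dom F_A$.
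\item If $P_A(z)+P_A(z')=\scal{z}{Jz'}$, then $z=z'\in M$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): By compactness, there is $\delta>0$ such that
$\|u-u'\|-\|Nu-Nu'\|\ge4\delta$ whenever $u'$ is the parameter of a point of $B$
and $\|u-u'\|=r$. The triangle inequality along $[u',u]$ extends this to
$\|u-u'\|\ge r$. Now use \eqref{e:minty}.

(ii): We have $\ell_m(y)-\ell_{m_0}(y)=\scal{y-m_0}{J(m-m_0)}-c(m-m_0)$. By (i),
this is nonpositive if $\|m-m_0\|\ge r$ and $\|y-m_0\|\le\delta$.

(iii): Since $P_A$ is the closed convex hull of $c+\iota_M$, there are finitely
supported probability measures $\pi_j$ on $M$ whose barycentres tend to $z$ and
for which $\int c\,d\pi_j\to P_A(z)$. Choose $\pi_j'$ likewise for $z'$. The
hypothesis gives
\begin{equation}\label{e:double}
\iint c(m-m')\,d\pi_j(m)\,d\pi_j'(m')\to0,
\end{equation}
and the integrand is nonnegative. Fix $m_0\in M$. The integrals
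$\int c(m'-m_0)\,d\pi_j'$ converge, so the integrals $\int\|m'-m_0\|\,d\pi_j'$
are bounded by (i). Hence some bounded $B\subseteq M$ has $\pi_j'(B)\ge\frac12$
for all $j$. By \eqref{e:double}, there are $m_j'\in B$ with
$\int c(m-m_j')\,d\pi_j\to0$. Applying (i) with arbitrarily small $r$, we obtain
$\int\|m-m_j'\|\,d\pi_j\to0$. Thus $m_j'\to z$, and $z\in M$. By symmetry,
$z'\in M$. The hypothesis now reads $c(z-z')=0$, so $z=z'$.
\end{proof}

\begin{proposition}\label{p:strict}
If $N$ is strictly nonexpansive, then it has an odd potential that is strict at
every $(u,v)$ with $v\ne0$. If $N$ is $C^1$ and $\|DN\|<1$ everywhere, then it has
an odd potential that is strict at every point.
\end{proposition}

\begin{proof}
The first three claims produce a potential that is strict at one prescribed
point. For Claims~1 and~2, fix $(u,v)$ with $v\ne0$ and set $p=S(u,v)$, so that
$Jp\ne p$. Define
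\begin{equation}
\Lambda(z)=F_A(z)+F_A\big(J(p-z)\big)-\scal{z}{p-z}.
\end{equation}
This function is strictly convex on its domain.

\emph{Claim 1:} There is $z$ with $\Lambda(z)<0$ such that $z$ and $J(p-z)$ lie in
$\inte\dom F_A$.\\
Let $h$ be a convex representer, $z=\prox_hp$, and $w=p-z$. Then
$h(z)+h^*(w)=\scal zw$. Since $h\ge F_A$ and $h^*\ge P_A^*=F_A\circ J$, we have
$\Lambda(z)\le0$. Suppose that $\Lambda\ge0$ everywhere. Then $\Lambda$ has only
one zero, so $h=F_A$ and $h=P_A$ yield the same $z$, and
\[
F_A(z)+F_A(Jw)=F_A(z)+P_A(Jw)=P_A(z)+F_A(Jw)=\scal zw.
\]
It follows that $P_A(z)+P_A(Jw)=\scal zw$. Proposition~\ref{p:growth}(iii) gives
$z=Jw$, contrary to $Jp\ne p$. Hence $\Lambda(z_0)<0$ for some $z_0$.

Set $Y=\dom F_A$. The decomposition $p=z+w$ above is available for every point
of $Z$, so $Y+JY=Z$. Since $\inte Y\ne\varnothing$ by
Proposition~\ref{p:growth}(ii), also $\inte Y+J\inte Y=Z$
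\cite[Corollary~6.6.2]{Rock}. Choose $z_1\in\inte Y$ with $J(p-z_1)\in\inte Y$.
Every point of $\left]z_0,z_1\right]$ close enough to $z_0$ is as required.

\emph{Claim 2:} Some potential is strict at $(u,v)$.\\
Take $z$ from Claim~1, set $w=p-z$, and choose $\gamma$ with
$F_A(z)<\gamma<\scal zw-F_A(Jw)$. Put
\[
g(y)=\gamma+\scal{w}{y-z}+\theta_\delta(y-z).
\]
For each $m\in M$ there is $w'$ with $\|w'-w\|\le\delta$ and
$g(m)\le\gamma+\scal{w'}{m-z}$. Hence
$g(m)-c(m)\le\gamma-\scal{w'}{z}+F_A(Jw')$. As $F_A$ is continuous at $Jw$, we
have $g\le c$ on $M$ when $\delta$ is small. Then $h=\max\{F_A,g\}$ is a convex
representer. Near $z$ it equals $g$, so $\nabla h(z)=w$ and $\nabla^2h=\Id$
near $z$. Thus $\prox_hp=z$, and \eqref{e:hat} and \eqref{e:dprox} show that
$\nabla^2\widehat h=0$ near $(u,v)$.

\emph{Claim 3:} If $N$ is $C^1$ with $\|DN\|<1$, and $u\in X$, then some potential
is strict at $(u,0)$.\\
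Let $m_0\in M$ have parameter $u$, and set $B=\{m\in M\mid\|m-m_0\|\le1\}$. The
map $N$ has a Lipschitz constant less than $1$ on each ball. By \eqref{e:minty}
and Proposition~\ref{p:growth}(i), there is $\varepsilon>0$ such that
\[
c(m-m')\ge2\varepsilon\min\{\|m-m'\|,\|m-m'\|^2\}\qquad(m\in M,\ m'\in B).
\]
Set $\beta=\varepsilon\theta_1(\cdot-m_0)$ and
$D_\beta(y,m')=\beta(y)-\beta(m')-\scal{\nabla\beta(m')}{y-m'}$. Both $\beta$ and
$\nabla\beta$ are $\varepsilon$-Lipschitz, so $0\le D_\beta(m,m')\le c(m-m')$ for
$m\in M$ and $m'\in B$. Therefore
\[
g(y)=\sup_{m'\in B}\ \ell_{m'}(y)+D_\beta(y,m')
\]
satisfies $g\le c$ on $M$. Moreover, $g-\beta$ is finite and convex, and
$g\ge F_A$ near $m_0$ by Proposition~\ref{p:growth}(ii). Thus $h=\max\{F_A,g\}$
is a convex representer that is $\varepsilon$-strongly convex near $m_0$.
Consequently, $\prox_h$ is $(1+\varepsilon)^{-1}$-Lipschitz near $S(u,0)$. By
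\eqref{e:hat}, near $(u,0)$ we have
$-\kappa\Id\preceq\nabla^2\widehat h\preceq\Id$ with
$\kappa=\frac{1-\varepsilon}{1+\varepsilon}$. The Hessian of the odd part of
$\widehat h$ has norm at most $\frac12(1+\kappa)<1$ near $(u,0)$, which proves
Claim~3.

Let $U$ be $\{v\ne0\}$ for the first assertion and $Z$ for the second. By
Claims~2 and~3, there are potentials $\phi_1,\phi_2,\dots$ such that each point
of $U$ is a point of strictness for one of them. All potentials share their value
and gradient at the origin, so $\sum_j2^{-j}\phi_j$ converges in $C^1_{\rm loc}$.
The sum is a potential that is strict on $U$, and so is its odd part.
\end{proof}

\begin{theorem}[Legendre type]\label{t:legendre}
Let $A\colon\RR^n\To\RR^n$ be maximal monotone. Then $A$ has an autoconjugate
representer of Legendre type if and only if $A$ is at most single-valued and
strictly monotone.
\end{theorem}

\begin{proof}
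``$\Rightarrow$'': Let $F$ be such a representer. By Proposition~\ref{p:dict}(i),
$M\subseteq\inte\dom F$ and $\nabla F=J$ on $M$. For distinct $m,m'\in M$, strict
convexity gives $2c(m-m')=\scal{m-m'}{\nabla F(m)-\nabla F(m')}>0$.

``$\Leftarrow$'': Let $\phi$ be the first potential of
Proposition~\ref{p:strict}, and let $p\ne p'$. If $[p,p']$ meets $\{v\ne0\}$, then
$\|\nabla\phi(p)-\nabla\phi(p')\|<\|p-p'\|$ by strictness on a subsegment.
Otherwise the same inequality holds because $N$ is strictly nonexpansive. Apply
Propositions~\ref{p:dict} and~\ref{p:reg}(ii).
\end{proof}

\section{Higher Smoothness}\label{s:smooth}

Mollifying a potential destroys \eqref{e:trace}. We make the error small in
$C^1$ by mollifying $u$ and $v$ at different scales, and then remove it.

\begin{proposition}\label{p:local}
Let $N$ be $C^k$, where $1\le k\le\infty$, and let $\phi$ be an odd potential with
$\|\nabla^2\phi\|\le\kappa$ near a compact set $Y\subset Z$. For every $\eta>0$
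there is $\psi\in C^{k+1}(Z)$ that satisfies \eqref{e:trace} whenever
$(u,0)\in Y$, and such that
\[
\|\nabla^2\psi\|\le\kappa+\eta\quad\text{and}\quad
|\psi-\phi|+\|\nabla\psi-\nabla\phi\|\le\eta\quad\text{on $Y$.}
\]
\end{proposition}

\begin{proof}
Let $\rho$ be an even smooth probability density supported in the unit ball of
$\RR^n$, and put $\rho_s=s^{-n}\rho(\cdot/s)$. The function
$\phi_s=\phi*(\rho_s\otimes\rho_{s^2})$ is smooth and odd. It tends to $\phi$ in
$C^1_{\rm loc}$ as $s\downarrow0$, and $\|\nabla^2\phi_s\|\le\kappa$ on $Y$ for
small $s$. Since $\nabla\phi$ is nonexpansive,
\[
N_s:=\nabla_v\phi_s(\cdot,0)=\rho_s*N+\rho_s*b_s,\quad\text{where }\|b_s\|_\infty\le s^2.
\]
The last term is $O(s)$ in $C^1$, so $N_s\to N$ in $C^1_{\rm loc}$. Fix a smooth
compactly supported $\chi$ that equals $1$ on the $u$-projection of $Y$. Then
$R=\chi\cdot(N-N_s)$ is $C^k$ and tends to $0$ in $C^1$.

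For a compactly supported $r\in C^k(\RR^n)$, define
$Er(u,t)=t\int r(u+ty)\rho(y)\,dy$ on $\RR^n\times\RR$. Integration by parts gives
\[
\nabla_uEr=-\int r(u+ty)\nabla\rho(y)\,dy,\qquad
\partial_tEr=\int r(u+ty)\big(\rho-\operatorname{div}(y\rho)\big)(y)\,dy.
\]
Hence $Er$ is $C^{k+1}$, $Er(u,0)=0$, and $\nabla Er(u,0)=(0,r(u))$. On each
compact set, the $C^2$ norm of $Er$ is bounded by a constant times $\|r\|_{C^1}$.
For small $s$, the function $\psi(u,v)=\phi_s(u,v)+\sum_iER_i(u,v_i)$ has all the
required properties.
\end{proof}

\begin{proposition}\label{p:global}
Let $k\in\{1,2,\dots,\infty,\omega\}$, and let $N$ be $C^k$ with $\|DN\|<1$
everywhere. Then $N$ has an odd potential of class $C^{k+1}$ whose Hessian has
norm less than $1$ everywhere.
\end{proposition}

\begin{proof}
By Proposition~\ref{p:dict}(iii), we may ignore oddness. Suppose first that
$k\le\infty$. Let $\phi$ be the second potential of Proposition~\ref{p:strict},
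and let $(\chi_j)_{j\ge1}$ be a locally finite smooth partition of unity on $Z$
with compact supports $Y_j$. By Proposition~\ref{p:local}, there are constants
$\kappa_j<1$ and functions $\psi_j\in C^{k+1}$ that satisfy \eqref{e:trace} and
$\|\nabla^2\psi_j\|\le\kappa_j$ on $Y_j$. With $\kappa_j$ fixed, $d_j=\psi_j-\phi$
can be made as small as we wish in $C^1$ on $Y_j$.

The function $\psi=\sum_j\chi_j\psi_j$ satisfies \eqref{e:trace}. Since
$\sum_j\chi_j=1$,
\[
\nabla^2\psi=\sum_j\chi_j\nabla^2\psi_j+
\sum_j\big(d_j\nabla^2\chi_j+\nabla\chi_j\otimes\nabla d_j+\nabla d_j\otimes\nabla\chi_j\big).
\]
Set $\sigma=1-\sum_j\chi_j\kappa_j$, a positive continuous function. Choose $d_j$
so that the $j$th term of the last sum has norm at most
$2^{-j-1}\min_{Y_j}\sigma$. Then $\|\nabla^2\psi\|\le1-\sigma/2<1$.

Now let $k=\omega$, and take $\psi$ from the case $k=\infty$. By Taylor's formula,
\[
\psi(u,v)=\scal{v}{Nu}+\sum_{i,j}v_iv_j\,a_{ij}(u,v),\qquad a_{ij}\in C^\infty(Z).
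\]
Whitney's approximation theorem \cite[Lemma~6]{Whitney} says that a smooth
function on $\RR^d$ can be approximated by an analytic one, together with its
derivatives of order at most two, within any prescribed positive continuous
error. Replace each $a_{ij}$ by such an approximation. This keeps
\eqref{e:trace}, and for a small enough error it keeps $\|\nabla^2\psi\|<1$.
\end{proof}

\begin{theorem}[gain of one derivative]\label{t:smooth}
Let $A\colon\RR^n\To\RR^n$ be maximal monotone, and let
$k\in\{1,2,\dots,\infty,\omega\}$. The following are equivalent.
\begin{enumerate}
\item $\dom A$ is open, $A$ is single-valued and $C^k$ on it, and $(DA(x))_+$ is
positive definite for every $x\in\dom A$.
\item Some autoconjugate representer for $A$ is of Legendre type and $C^{k+1}$ on
the interior of its domain.
\item Some autoconjugate representer for $A$ is finite and $C^{k+1}$ on a
neighbourhood of $\gra A$.
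\end{enumerate}
If, in addition to {\rm(i)}, $A$ is strongly monotone and Lipschitz on $\RR^n$, then
the representer in {\rm(ii)} can be chosen finite everywhere and strongly convex,
with bounded Hessian.
\end{theorem}

\begin{proof}
We first note that (i) is equivalent to
\begin{equation}\label{e:Ncond}
N\text{ is }C^k\quad\text{and}\quad\|DN\|<1\text{ everywhere.}
\end{equation}
Indeed, under either condition the inverse function theorem shows that
$\Id+A\colon\dom A\to\RR^n$ and $\frac12(\Id-N)$ are mutually inverse $C^k$
diffeomorphisms. For $h'=h+DA(x)h$ and $u=x+Ax$, we then have
$\|h'\|^2-\|DN(u)h'\|^2=4\scal{h}{DA(x)h}$.

(i)$\Rightarrow$(ii): Combine Propositions~\ref{p:global}, \ref{p:dict}, and
\ref{p:reg}(iii).

(ii)$\Rightarrow$(iii): We have $\gra A\subseteq\dom\partial F=\inte\dom F$.

(iii)$\Rightarrow$(i): By \eqref{e:hat} and Proposition~\ref{p:reg}(i), near
$X\times\{0\}$ the function $\widehat F$ is $C^{k+1}$ and
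$\nabla^2\widehat F\prec\Id$. Thus $N$ is $C^k$. Since $\widehat F$ is odd, its
Hessian at $(u,0)$ is
\begin{equation}\label{e:H}
H(u)=\begin{pmatrix}0&DN(u)^*\\DN(u)&0\end{pmatrix}.
\end{equation}
The largest eigenvalue of $H(u)$ is $\|DN(u)\|$, so \eqref{e:Ncond} holds.

For the last assertion, choose $\kappa$ with $\Lip N<\kappa<1$. Apply
Proposition~\ref{p:global} to $N/\kappa$, multiply the potential by $\kappa$, and
use Proposition~\ref{p:reg}(iii) and (iv).
\end{proof}

The theorem does not extend to polynomials, and this singles out $\mathcal C_A$.

\begin{proposition}\label{p:poly}
Suppose that $A\colon\RR^n\To\RR^n$ has an autoconjugate representer $F$ that is a
polynomial. Then $A$ is affine, and $F$ is the only such representer. If $A$ is
linear, then $F=\mathcal C_A$.
\end{proposition}

\begin{proof}
The polynomial maps $\nabla F$ and $J\circ\nabla F\circ J$ are mutually inverse,
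so $\det\nabla^2F$ is a positive constant. A smooth convex function on $\RR^d$
with this property is quadratic, by the J\"orgens--Calabi--Pogorelov theorem
\cite{Pog}. Hence $\widehat F$ is quadratic and odd, which forces
$\widehat F(u,v)=\scal{v}{Nu}$ with $N$ affine. This determines $F$. By
Theorem~\ref{t:smooth}, $A$ is an affine map on $\RR^n$ whose linear part has
positive definite symmetric part. The last assertion now follows from
Fact~\ref{f:BWY}.
\end{proof}

\section{Dependence on the Dimension}\label{s:upper}

\begin{theorem}[upper bound]\label{t:upper}
Let $0<\mu\le L$. There is a constant $K$, depending only on $\mu$ and $L$, with
the following property. If $A\colon\RR^n\to\RR^n$ is $\mu$-strongly monotone and
$L$-Lipschitz, with $\Gamma$-Lipschitz derivative, then $A$ has an autoconjugate
representer $F\in C^2(\RR^{2n})$ such that
\begin{equation}
K^{-1}\Id\preceq\nabla^2F\preceq K\Id\quad\text{and}\quad
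\Lip\nabla^2F\le K\sqrt n\,\Gamma.
\end{equation}
\end{theorem}

\begin{proof}
The map $N$ is $\kappa$-Lipschitz for some $\kappa\in\left]0,1\right[$ depending
only on $\mu$ and $L$. Since $DN=\Id-2\big(\Id+DA\circ(\Id+A)^{-1}\big)^{-1}$, we
have $\Lip DN\le2\Gamma$. If $\Gamma=0$, use the potential $\scal{v}{Nu}$.
Otherwise, the rescaling $N\mapsto\lambda N(\cdot/\lambda)$,
$\phi\mapsto\lambda^2\phi(\cdot/\lambda)$ with $\lambda=2\Gamma$ lets us assume
that $\Lip DN\le1$. By Propositions~\ref{p:dict} and~\ref{p:reg}(iv), it then
suffices to find a $C^2$ potential $\phi$ with
\begin{equation}\label{e:goal}
\|\nabla^2\phi\|\le\tfrac12(1+\kappa)\quad\text{and}\quad\Lip\nabla^2\phi\le K\sqrt n.
\end{equation}
Below, $K$ depends only on $\kappa$ and may change from line to line. Set
$\eta=(1-\kappa)/16$, and let $H$ be as in \eqref{e:H}.

\emph{Claim 1:} There is a potential $\phi_1$ with
$\|\nabla^2\phi_1\|\le\kappa+6\eta$ such that, for every $u_0\in X$,
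\begin{equation}\label{e:near}
\|\nabla^2\phi_1(y)-H(u_0)\|\le K\|y-(u_0,0)\|\quad\text{for almost every $y\in Z$.}
\end{equation}
Let $\phi_0$ be a potential with $\|\nabla^2\phi_0\|\le\kappa$
(Proposition~\ref{p:dict}(iv)). The function $\psi(u,v)=\scal{v}{Nu}$ satisfies
\eqref{e:trace} and $\|\nabla^2\psi(u,v)-H(u)\|\le\|v\|$. For $\|v\|\le\eta$, it
follows that $\|\nabla^2\psi\|\le\kappa+\eta$,
$\|\nabla(\psi-\phi_0)\|\le2\|v\|$, and $|\psi-\phi_0|\le\|v\|^2$.

Choose $\delta\in\left]0,\eta\right[$ and a smooth $\zeta\colon\RR\to[0,1]$, both
depending only on $\eta$, such that $\zeta=1$ up to $\ln\delta$, $\zeta=0$ beyond
$\ln\eta$, and $|\zeta'|,|\zeta''|\le\eta/2$. Then $\chi(v)=\zeta(\ln\|v\|)$
satisfies $\|\nabla\chi\|\le\eta/\|v\|$ and $\|\nabla^2\chi\|\le\eta/\|v\|^2$. The
product rule shows that $\phi_1=\phi_0+\chi\cdot(\psi-\phi_0)$ has the stated
Hessian bound. Where $\|v\|<\delta$, we have $\phi_1=\psi$, and \eqref{e:near}
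holds because $H$ is $1$-Lipschitz. Elsewhere, its left side is at most
$2\le2\|v\|/\delta$. This proves Claim~1.

Put $d=2n$, and let $\xi$ be a centred Gaussian vector in $Z$ with covariance
$\Id/d$. Then $\EE\|\xi\|^2=1$, and each moment of $\|\xi\|$ is bounded
independently of $d$. For a function $f$ with Lipschitz gradient, set
$\Phi_f(p,t)=\EE f(p+t\xi)$. This is smooth for $t>0$, with
$\partial_t\Phi_f(p,0+)=0$ and
\begin{equation}\label{e:D2}
D^2\Phi_f(p,t)[(h,\tau)]^2=\EE\,\nabla^2f(p+t\xi)[h+\tau\xi]^2.
\end{equation}
Write the right side as an integral against the density of $p+t\xi$, and
differentiate in the direction $(h,\tau)$. This gives
\begin{equation}\label{e:D3}
D^3\Phi_f(p,t)[(h,\tau)]^3=\frac1t\,\EE\Big(\nabla^2f(p+t\xi)[h+\tau\xi]^2\,
\big(d\scal{\xi}{h}+\tau d(\|\xi\|^2-1)-2\tau\big)\Big).
\end{equation}
The random variables $d\scal\xi h$ and $d(\|\xi\|^2-1)$ have $L^2$ norms
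$\sqrt d\,\|h\|$ and $\sqrt{2d}$. For $p=(u,v)$, define
\begin{equation}\label{e:phi}
t(p)=\eta\|v\|\quad\text{and}\quad\phi(p)=\Phi_{\phi_1}\big(p,t(p)\big).
\end{equation}
On $\{v\ne0\}$ we have $\|Dt\|\le\eta$, $\|D^2t\|\le\eta/\|v\|$, and
$\|D^3t\|\le K/\|v\|^2$.

\emph{Claim 2:} On $\{v\ne0\}$, $\|\nabla^2\phi\|\le\frac12(1+\kappa)$,
$|\phi-\phi_1|\le\|v\|^2$, and $\|\nabla\phi-\nabla\phi_1\|\le\|v\|$.\\
Put $\kappa_1=\kappa+6\eta$. By \eqref{e:D2},
$|\partial_t\Phi_{\phi_1}|\le\kappa_1t$. Since
$\EE\|h+\tau\xi\|^2=\|h\|^2+\tau^2$, the chain rule yields
\[
\|\nabla^2\phi\|\le\kappa_1(1+\eta^2)+\kappa_1\eta^2\le\kappa+8\eta=\tfrac12(1+\kappa).
\]
Moreover, $|\phi-\phi_1|\le\frac12t^2$ and
$\|\nabla\phi-\nabla\phi_1\|\le t+\eta t$.

\emph{Claim 3:} On $\{v\ne0\}$, $\|\nabla^2\phi(u,v)-H(u)\|\le K\|v\|$ and
$\|D^3\phi\|\le K\sqrt n$.\\
Fix $p=(u_0,v_0)$ with $v_0\ne0$, and set
$Q(u,v)=\scal{v}{Nu_0+DN(u_0)(u-u_0)}$. This quadratic function has Hessian
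$H(u_0)$, which has trace zero, so $\Phi_Q(\cdot,t)=Q$. Hence
$\phi-Q=\Phi_f(\cdot,t(\cdot))$ for $f=\phi_1-Q$. By \eqref{e:near}, for
$0<s\le t(p)$ we have, almost surely,
\[
\|\nabla^2f(p+s\xi)\|\le K\|v_0\|(1+\|\xi\|).
\]
Insert this in \eqref{e:D2} and \eqref{e:D3}, and use the Cauchy--Schwarz
inequality and polarization. At $(p,t(p))$ we obtain
\[
|\partial_t\Phi_f|\le K\|v_0\|^2,\qquad\|D^2\Phi_f\|\le K\|v_0\|,\qquad
\|D^3\Phi_f\|\le K\sqrt d\,\frac{\|v_0\|}{t(p)}=\frac{K\sqrt d}{\eta}.
\]
The chain rule and the bounds on the derivatives of $t$ now give Claim~3.

By Claims~2 and~3, $\phi$, $\nabla\phi$, and $\nabla^2\phi$ extend continuously to
$\{v=0\}$, with values $0$, $(0,Nu)$, and $H(u)$. Integrating along segments
that meet $\{v=0\}$ at most once, and passing to the limit for the remaining
segments, we see that $\phi$ is $C^2$ and satisfies \eqref{e:goal}.
\end{proof}

\section{Sharpness, and an Operator on $\ell_2$}\label{s:lower}

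In this last section, $X$ is either $\RR^n$ with $n\ge2$ or $\ell_2$, with
orthonormal basis $e_0,e_1,\dots$ and coordinates $x_0,x_1,\dots$. Let
$\Delta(x)=\big(\sum_{i\ge1}(x_i^+)^2\big)^{1/2}$ be the distance from $x$ to the
cone $\{x\mid x_i\le0\text{ for all }i\ge1\}$. Its Moreau envelope
$\nu=\theta_1\circ\Delta$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.
Hence
\begin{equation}\label{e:shear}
A\colon X\to X\colon x\mapsto x+\tfrac12\nu(x)e_0
\end{equation}
is $\frac12$-strongly monotone and $\frac32$-Lipschitz, with $\frac12$-Lipschitz
derivative. Because $\nu$ does not depend on $x_0$, we have
$Nu=\frac12\nu(u/2)e_0$. In particular,
\begin{equation}\label{e:Nshear}
\scal{e_0}{Nu}=\tfrac1{16}\sum_{i\ge1}(u_i^+)^2\qquad(\|u\|\le2).
\end{equation}

\begin{proposition}\label{p:lower}
Let $0<r\le1$, and let $F$ be a convex representer for \eqref{e:shear} that is
finite and $C^2$ on the open ball of radius $2r$ about the origin of $Z$. Let
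$\varpi$ be the modulus of continuity of $\nabla^2F$ on that ball. Then, for every
integer $l$ with $1\le l<\dim X$,
\begin{equation}
\varpi\big(r\sqrt{2/l}\,\big)\ge\frac{r^2}{192^2}.
\end{equation}
\end{proposition}

\begin{proof}
Set $s=r^2/192$ and $g(u)=\widehat F(u,se_0)$. Since $\widehat F$ is a potential,
\begin{equation}\label{e:approx}
\big|g(u)-s\scal{e_0}{Nu}\big|\le\tfrac12s^2.
\end{equation}
The map $\prox_F$ is nonexpansive and fixes the origin, and
$\|S(u,se_0)\|<2r$ when $\|u\|\le r$. Moreover, $T\mapsto(\Id+T)^{-1}$ is
nonexpansive on positive semidefinite operators. By \eqref{e:hat} and
\eqref{e:dprox}, $g$ is $C^2$ near the ball $\|u\|\le r$, and on that ball
\begin{equation}\label{e:modg}
\|\nabla^2g(u)-\nabla^2g(u')\|\le2\varpi\big(\sqrt2\,\|u-u'\|\big).
\end{equation}

Let $\zeta_1,\dots,\zeta_l$ be independent, equal to $2$ with probability
$\frac13$ and to $-1$ with probability $\frac23$. Then
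\[
\EE\zeta_i=0,\qquad\EE\zeta_i^2=2,\qquad
\EE(\zeta_i^+)^2-\EE\big((-\zeta_i)^+\big)^2=\tfrac23.
\]
Put $t=r/(2\sqrt l)$ and $U=t\sum_{i=1}^l\zeta_ie_i$, so that $\|U\|\le r$. On the
one hand, \eqref{e:Nshear} and \eqref{e:approx} give
\begin{equation}\label{e:below}
\EE\big(g(U)-g(-U)\big)\ge s\cdot\tfrac1{16}\cdot\tfrac23\,lt^2-s^2
=\frac{sr^2}{96}-s^2=s^2.
\end{equation}
On the other hand, pass from $U$ to $-U$ by changing the sign of one coordinate
at a time. Step $i$ compares $g(W+t\zeta_ie_i)$ with $g(W-t\zeta_ie_i)$, where $W$
is independent of $\zeta_i$ and all points stay in the ball of radius $r$. Expand
both terms to second order at $W$. The terms of orders zero and two cancel, and
those of order one have mean zero. By \eqref{e:modg}, each remainder is at most
$t^2\zeta_i^2\,\varpi(2\sqrt2\,t)$ in absolute value. Summing over $i$, we find
\begin{equation}\label{e:above}
\EE\big(g(U)-g(-U)\big)\le4lt^2\,\varpi(2\sqrt2\,t)=r^2\,\varpi\big(r\sqrt{2/l}\,\big).
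\end{equation}
Comparing \eqref{e:below} with \eqref{e:above} gives the result.
\end{proof}

\begin{theorem}[lower bound]\label{t:lower}
Let $A$ be the operator \eqref{e:shear}, and let $F$ be any convex representer for
$A$, autoconjugate or not.
\begin{enumerate}
\item If $X=\RR^n$ with $n\ge2$, and $F$ is finite and $C^2$ on the open ball of
radius $2$ about the origin, then the Lipschitz constant of $\nabla^2F$ on that
ball is at least $10^{-5}\sqrt n$.
\item If $X=\ell_2$, then there is no neighbourhood of the origin on which $F$ is
finite and $C^2$ with uniformly continuous Hessian.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $r=1$ and $l=n-1\ge n/2$ in Proposition~\ref{p:lower}. The Lipschitz
constant is at least $\sqrt{l/2}\,/192^2\ge\sqrt n/73728$. For (ii), fix a small
$r$ and let $l\to\infty$.
\end{proof}

\begin{remark}
We close with three comments.
\begin{enumerate}
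\item By Theorems~\ref{t:upper} and~\ref{t:lower}, the optimal worst-case
Lipschitz constant of the Hessian has exact order $\sqrt n$ for the class
$(\mu,L,\Gamma)=(\frac12,\frac32,\frac12)$. For the gradients in that class, it is
at most $4$ by Example~\ref{ex:grad}.
\item The obstruction on $\ell_2$ first appears at second order. By
Proposition~\ref{p:dict} and \eqref{e:hat}, the operator \eqref{e:shear} has an
autoconjugate representer whose proximal map is strongly monotone. That
representer is finite and has a Lipschitz gradient.
\item I do not know whether \eqref{e:shear} has a convex representer on $\ell_2$
that is merely $C^2$. Nor do I know whether the factor $\sqrt n$ in
Theorem~\ref{t:upper} can be removed when the higher derivatives of $A$ are
bounded as well.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AD} S. Armeniakos and A. Daniilidis, Characterizing maximal monotone
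operators with unique representation, arXiv:2510.09368.
\bibitem{AM} S. N. Armstrong and J.-C. Mourrat, Lipschitz regularity for elliptic
equations with random coefficients, \emph{Arch. Ration. Mech. Anal.} 219 (2016).
\bibitem{ALM} D. Azagra, E. Le Gruyer, and C. Mudarra, Kirszbraun's theorem via an
explicit formula, \emph{Canad. Math. Bull.} 64 (2021).
\bibitem{AzM} D. Azagra and C. Mudarra, Whitney extension theorems for convex
functions of the classes $C^1$ and $C^{1,\omega}$, \emph{Proc. Lond. Math. Soc.}
114 (2017).
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BGLW} H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, The proximal
average: basic theory, \emph{SIAM J. Optim.} 19 (2008).
\bibitem{BW} H. H. Bauschke and X. Wang, The kernel average for two convex
functions and its application to the extension and representation of monotone
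operators, \emph{Trans. Amer. Math. Soc.} 361 (2009).
\bibitem{BWY} H. H. Bauschke, X. Wang, and L. Yao, Autoconjugate representers for
linear monotone operators, arXiv:0802.1375; \emph{Math. Program.} 123 (2010).
\bibitem{BS} R. S. Burachik and B. F. Svaiter, Maximal monotone operators, convex
functions and a special family of enlargements, \emph{Set-Valued Anal.} 10 (2002).
\bibitem{FS} A. Fathi and A. Siconolfi, Existence of $C^1$ critical subsolutions of
the Hamilton--Jacobi equation, \emph{Invent. Math.} 155 (2004).
\bibitem{Fitz} S. Fitzpatrick, Representing monotone operators by convex functions,
\emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988).
\bibitem{Ghomi} M. Ghomi, Strictly convex submanifolds and hypersurfaces of positive
curvature, \emph{J. Differential Geom.} 57 (2001).
\bibitem{GW} R. E. Greene and H. Wu, $C^\infty$ approximations of convex,
subharmonic, and plurisubharmonic functions, \emph{Ann. Sci. \'Ecole Norm. Sup.}
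12 (1979).
\bibitem{Lind} J. W. Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung, \emph{Math. Z.} 15 (1922).
\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962).
\bibitem{Moreau} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France} 93 (1965).
\bibitem{NS} A. S. Nemirovskii and S. M. Semenov, On polynomial approximation of
functions on Hilbert space, \emph{Math. USSR-Sb.} 21 (1973).
\bibitem{Penot} J.-P. Penot, The relevance of convex analysis for the study of
monotonicity, \emph{Nonlinear Anal.} 58 (2004).
\bibitem{PZ} J.-P. Penot and C. Z\u{a}linescu, Some problems about the
representation of monotone operators by convex functions, \emph{ANZIAM J.} 47 (2005).
\bibitem{Pog} A. V. Pogorelov, On the improper convex affine hyperspheres,
\emph{Geom. Dedicata} 1 (1972).
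\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.
\bibitem{Sv} B. F. Svaiter, Fixed points in the family of convex representations of
a maximal monotone operator, \emph{Proc. Amer. Math. Soc.} 131 (2003).
\bibitem{Wells} J. C. Wells, Differentiable functions on Banach spaces with
Lipschitz derivatives, \emph{J. Differential Geom.} 8 (1973).
\bibitem{Whitney} H. Whitney, Analytic extensions of differentiable functions
defined in closed sets, \emph{Trans. Amer. Math. Soc.} 36 (1934).
\end{thebibliography}

\end{document}
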